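# The Computational Price of a Semi-Random Adversary in One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-bit completion of a low-rank $d\times d$ matrix in the *semi-random model*: entries are sampled at rate $p$, and an adversary may reveal more of them through the same noisy channel. Gao, Chen, and Cheng (2026) showed that $p\approx 1/d$ suffices when the likelihood is almost quadratic. Whether other one-bit observation models tolerate such an adversary was unknown.

We determine the sampling rate that polynomial-time algorithms need for every monotone link of bounded steepness, at polylogarithmic signal strength and accuracy, up to factors polynomial in the rank and $\log d$. The rate is given by an explicit formula and ranges from $d^{-1}$ to $d^{-1/2}$. Our lower bounds assume the security of Goldreich's pseudorandom generator. For the logistic and probit links, $p\approx1/d$ suffices, with polynomial dependence on the signal-to-noise ratio. If a constant fraction of the logistic bits is flipped at random, then $p\approx d^{-1/2}$ is necessary and sufficient. The same problem is solvable at $p\approx1/d$ without the adversary, or without the time limit.

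## 1 INTRODUCTION

We consider the task of learning a low-rank matrix $\mathbf M^\star\in\mathbb R^{d\times d}$ from binary observations on a set $\Omega$ of its entries. When $\Omega$ is uniformly random, convex programs solve this task from a number of observations nearly linear in $d$ (Davenport et al., 2014).

The semi-random model of Cheng and Ge (2018) tests how much such results owe to uniformity. It starts from a uniform sample of rate $p$ and lets an adversary enlarge it. The new observations are honest, but the algorithm is not told which ones they are.

**One-Bit Matrix Completion.** The matrix $\mathbf M^\star$ has rank at most $r$ and entries in $[-\rho,\rho]$. For a known nondecreasing *link* $g$, each $(i,j)\in\Omega$ shows an independent bit
$$\mathbf Y_{ij}\sim\mathrm{Bernoulli}\big(g(\mathbf M^\star_{ij})\big).$$
The parameter $\rho$ plays the role of a signal-to-noise ratio. An entry cannot be located accurately where $g$ is flat, so the goal is to estimate the probabilities. The error of an estimate $\mathbf F$ is
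$$\mathrm{err}(\mathbf F)=d^{-2}\,\|\mathbf F-g(\mathbf M^\star)\|_{\mathrm F}^2 .$$
When $g'$ is bounded above and below by positive constants, this is equivalent to estimating $\mathbf M^\star$.

Gao, Chen, and Cheng (2026) gave the first semi-random guarantee for this problem. They reweight $\Omega$ spectrally and then minimize a factorized likelihood. Their analysis needs the largest and smallest curvatures of the loss to be within a factor $18/17$ of each other. For the logistic link, this confines every probability to $(0.38,0.62)$. Their work suggests that semi-randomness can be removed cheaply for observation models in general. We ask whether this is so:

*For which links can a polynomial-time algorithm tolerate a semi-random adversary, and at what sampling rate?*

### 1.1 Our Contributions

For an interval $I$, let $c(I)$ be the increase of $g$ across $I$, and let $v(I)$ be the largest value of $g(1-g)$ on $I$. The *critical rate* $p^\star$ is the smallest $p\ge1/d$ such that
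$$v(I)\le pd\,\big(c(I)+p\big)\tag{1}$$
for all intervals $I\subseteq[-\rho,\rho]$ of a given small length. It is large when the link is both flat and noisy somewhere.

**Theorem 1** (Informal, see Theorems 2 and 4). *Let $g$ be a monotone link of bounded steepness.*

1. *If $p\ge\mathrm{poly}(r,\rho,1/\epsilon,\log d)\cdot p^\star$, a polynomial-time algorithm achieves error $\epsilon$ against every semi-random adversary.*
2. *Suppose that Goldreich's generator is secure and that $\rho$ and $1/\epsilon$ are at most polylogarithmic. At $p=p^\star/\mathrm{poly}(\rho/\epsilon)$, no polynomial-time algorithm achieves error $1/\mathrm{poly}(\rho/\epsilon)$, even for rank $d^\delta$ with $\delta>0$ an arbitrarily small constant.*

The theorem has three main consequences.

- **Log-concave noise is robust.** For the logistic and probit links, $p=\mathrm{poly}(r,\rho,1/\epsilon)\log d/d$ suffices (Corollary 1). This holds although the curvature of the likelihood can be exponentially small in $\rho$.
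- **Random bit flips are not.** If each logistic bit is flipped with probability $\eta$, the threshold becomes $\sqrt{\eta/d}$ (Corollary 2). For constant $\eta$, the required number of random entries rises from about $d$ to about $d^{3/2}$. This case needs only the standard constant-locality assumption.
- **The price is computational.** For every link, $p\approx1/d$ suffices in polynomial time under uniform sampling (Theorem 2), and in exponential time under semi-random sampling (Proposition 1). To our knowledge, no earlier result separates uniform from semi-random matrix completion by a power of the dimension.

### 1.2 Technical Overview

**The Critical Rate.** Suppose the adversary reveals, at rate $h$, the entries whose values lie in $I$. Their bits can mask the other entries, which appear at rate $p$. The masking is imperfect in two ways. Variation of $g$ inside $I$ leaks about $hc(I)^2/v(I)$ information per entry, and the masked entries leak about $p^2/(hv(I))$. With the best $h\le1$, a row leaks about $pd(c(I)+p)/v(I)$. Inequality (1) says that this is at least one.

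**Preprocessing at Every Iterate.** Spectral weights control quadratic functions of the error, which say little about the loss where $g$ is flat. At each iterate we therefore compute weights $\mathbf W\in(0,1)^{d\times d}$ that depend on the local slope of $g$. They split the matrix in two. On the part with mass $1-\mathbf W$, the observed entries certifiably supply enough curvature. On the part with mass $\mathbf W$, we rely on the hidden uniform sample. The weights come from a fixed family of size $\exp(\widetilde O(d))$, up to polynomial factors in the exponent, so a union bound handles their dependence on the data.

**The Reduction.** We use the output of a local pseudorandom generator to decide which entries of one row are sampled heavily. Without the seed, we cannot label these entries exactly. However, we hide each input tuple of the generator inside a larger random tuple. This makes the mislabeling statistically invisible when (1) fails by a large enough factor. An accurate estimator would then predict output bits that it has not seen.

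### 1.3 Related Work

**One-Bit Matrix Completion.** Davenport et al. (2014) introduced the problem. They showed that under uniform sampling the probabilities can be estimated with no lower bound on $g'$. Ganti et al. (2015) studied general monotone links. Our update is a weighted form of the GLM-tron of Kakade et al. (2011).

**Semi-Random Matrix Completion.** Cheng and Ge (2018) introduced spectral reweighting. Wang et al. (2021) developed balancing weights for additive noise, and we follow them in testing the weights against the entrywise square of the error. Kelner et al. (2024) reweight at every iterate for linear observations. Our reweighting procedure uses the greedy argument behind weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009). Its logistic potential is the one that produces overlap weights in causal inference (Li et al., 2018).

**The Cost of Helpful Adversaries.** Monotone adversaries can shift statistical thresholds (Moitra et al., 2016) and computational thresholds (Brennan and Bresler, 2019) in community detection. They can also defeat optimal PAC learners (Larsen et al., 2026).

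**Hardness of Learning.** The closest precedent for Corollary 2 is due to Diakonikolas et al. (2023). They gave statistical-query evidence that efficiently learning halfspaces under random classification noise takes $1/\epsilon^2$ samples rather than $1/\epsilon$. The square root in our threshold has the same origin, with $p$ in the role of $\epsilon$. Encoding the tuples of Goldreich's generator as features follows Daniely and Vardi (2021).

## 2 PRELIMINARIES

### 2.1 Notation

Scalar functions act on matrices entrywise. We write $\circ$ for the entrywise product, $\mathbf J$ for the all-ones matrix, and $\sigma(x)=1/(1+e^{-x})$. The largest absolute entry of $\mathbf A$ is $\|\mathbf A\|_{\max}$. We also use
$$\|\mathbf A\|_{\infty\to1}=\max_{\mathbf a,\mathbf b\in\{\pm1\}^d}\mathbf a^\top\mathbf A\mathbf b,\qquad \gamma_2(\mathbf A)=\min_{\mathbf A=\mathbf U\mathbf V^\top}\|\mathbf U\|_{2\to\infty}\|\mathbf V\|_{2\to\infty},$$
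where $\|\cdot\|_{2\to\infty}$ is the largest Euclidean row norm. Arithmetic operations and evaluations of $g$ and $\sigma$ have unit cost.

### 2.2 Low-Rank Matrices and Links

For $1\le\rho\le d$, let $\mathcal M(r,\rho)$ be the set of $d\times d$ matrices of rank at most $r$ with entries in $[-\rho,\rho]$. Put $R=\sqrt r\rho$. By Fact 1 in Appendix A, $\mathcal M(r,\rho)$ lies in the convex set
$$\mathcal C=\{\mathbf X:\ \gamma_2(\mathbf X)\le R,\ \|\mathbf X\|_{\max}\le\rho\}.$$

Write $v(x)=g(x)(1-g(x))$. We assume the following throughout.

**Condition 1** (Steepness). *The link $g:[-\rho,\rho]\to(0,1)$ is continuously differentiable, and $0\le g'\le v$.*

This is the steepness assumption of Davenport et al. (2014) and Gao et al. (2026), normalized. If $\sup g'/v=s_\rho>1$, multiplying $\mathbf M^\star$ and $\rho$ by $s_\rho$ and rescaling $g$ restores it. The condition gives $g'\le1/4$ and $|v'|\le v$.

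**Definition 1** (Critical Rate). *For an interval $I=[x,y]\subseteq[-\rho,\rho]$, let $c(I)=g(y)-g(x)$ and $v(I)=\max_Iv$. For $\omega\in(0,1]$, let $p^\star_\omega$ be the smallest $p\ge1/d$ such that (1) holds for every such $I$ of length $\omega$.*

Always $d^{-1}\le p^\star_\omega\le d^{-1/2}$.

### 2.3 Semi-Random Matrix Completion

**Definition 2** (Adversaries). *The bits $\mathbf Y_{ij}$ are drawn independently for all entries. An independent set $\Omega_0$ contains each entry independently with probability $p$, and is revealed.*

1. *An **adaptive** adversary then reveals further entries one at a time. It knows $\mathbf M^\star$, $\Omega_0$, and the bits revealed so far, but no other bits.*
2. *An **oblivious** adversary is the special case in which each entry ends up revealed independently, with a probability $\mathbf P_{ij}\in[p,1]$ that may depend on $\mathbf M^\star$.*

*The algorithm receives the final set $\Omega$, unordered, together with its bits.*

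Our algorithm handles adaptive adversaries, which include the noise-blind adversary of Gao et al. (2026). Our lower bounds use only oblivious ones. An algorithm *achieves error $\epsilon$* on a class if, for every matrix in the class and every adversary of the stated kind, its output has error at most $\epsilon$ with probability at least $2/3$.

### 2.4 Local Pseudorandom Generators

Fix a predicate $\mathsf P:\{\pm1\}^k\to\{0,1\}$. Let $S_1,\dots,S_d$ be independent uniform ordered $k$-tuples of distinct elements of $[n]$. In the *planted* case, $o_j=\mathsf P(s_{S_j})$ for a uniform seed $s\in\{\pm1\}^n$ (Goldreich, 2000). In the *null* case, the $o_j$ are independent fair bits.

A *distinguisher for $(\mathsf P,n,d)$* is a randomized circuit that reads $(S_j,o_j)_{j\le d}$ and whose acceptance probabilities in the two cases differ by more than $1/3$.

**Assumption 1.** *For every $a>1$ there is a predicate $\mathsf P$ of constant arity such that, for every $b$ and all large $n$, $(\mathsf P,n,\lceil n^a\rceil)$ has no distinguisher of size $n^b$.*

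This is the main assumption of Daniely and Vardi (2021), stated for circuits. For general links we use a quantitative form.

**Assumption 2.** *There are $\alpha>0$ and predicates $\mathsf P_k$ of arity $k$ such that, for every $b$, all large $n$, and all $1/\alpha\le k\le\log n$, $(\mathsf P_k,n,\lceil n^{\alpha k}\rceil)$ has no distinguisher of size $n^{bk}$.*

Security at stretch $n^{\Omega(k)}$ is conjectured for the XOR-MAJ predicates (Applebaum and Lovett, 2016; Applebaum and Raykov, 2016). We need only $k=O(\log\log n)$.

## 3 OUR RESULTS

### 3.1 Weighted Regularity Conditions

In Sections 3.1 and 3.2, fix $\epsilon\in(0,1)$, and put $\omega=\sqrt\epsilon/4$, $\theta=\epsilon/(160R^2)$, and $p^\star=p^\star_\omega$. We assume that, for a large absolute constant $C$,
$$1\ge p\ge C\,r^3\rho^8\epsilon^{-4}\log d\cdot p^\star.\tag{2}$$

For $x\in[-\rho,\rho]$, consider those of the intervals $[x-\omega,x]$ and $[x,x+\omega]$ that lie in $[-\rho,\rho]$. There is at least one. Let $c(x)$ be the smallest value of $c(I)$ among them. Definition 1 gives
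$$v(x)\le p^\star d\,(c(x)+p^\star).\tag{3}$$

Define $\ell(x,y)=(g(x)-g(y))(x-y)\ge0$. For all $x,y\in[-\rho,\rho]$,
$$\ell(x,y)\ge(g(x)-g(y))^2,\tag{4}$$
$$2\rho\,\ell(x,y)\ge c(x)\big((x-y)^2-\omega^2\big),\tag{5}$$
$$v(y)\le3v(x)+\ell(x,y).\tag{6}$$
Inequality (4) holds because $g'\le1$. Inequality (5) is trivial if $|x-y|<\omega$. Otherwise it follows from $|g(x)-g(y)|\ge c(x)$ and $|x-y|\le2\rho$. For (6), use $|v'|\le v$ if $|x-y|\le1$. Otherwise use $v(y)-v(x)\le|g(x)-g(y)|\le\ell(x,y)$.

**Definition 3** (Balanced Weights). *For $\mathbf X\in\mathcal C$, let $\mathbf K_{ij}=c(\mathbf X_{ij})$ on $\Omega$ and $\mathbf K_{ij}=0$ elsewhere. A matrix $\mathbf W\in[0,1]^{d\times d}$ is balanced at $\mathbf X$ if*
$$\|\mathbf W\circ\mathbf K-p(\mathbf J-\mathbf W)\|_{\infty\to1}\le\theta pd^2.$$

Testing against all-ones vectors shows that balanced weights satisfy
$$\langle\mathbf W,\mathbf K\rangle\le2pd^2.\tag{7}$$

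The first lemma, proved in Appendix B, finds balanced weights within a small family.

**Lemma 1** (Preprocessing). *There is a set $\mathcal W\subseteq[0,1]^{d\times d}$, depending only on $(d,p,\theta)$, with $\log|\mathcal W|=O(d\theta^{-2}\log d)$ and the following property. For every $\Omega$ and every $\mathbf X\in\mathcal C$, a member of $\mathcal W$ balanced at $\mathbf X$ can be found in time $\mathrm{poly}(d,1/\theta)$.*

The next two lemmas replace restricted strong convexity and the deviation condition. Both are stated in terms of
$$\mathcal E(\mathbf W,\mathbf X)=\sum_{(i,j)\in\Omega}\mathbf W_{ij}\,\ell(\mathbf X_{ij},\mathbf M^\star_{ij}).$$
We write $\boldsymbol\Delta=\mathbf X-\mathbf M^\star$ and $\mathbf N=\mathbf Y-g(\mathbf M^\star)$.

**Lemma 2** (Weighted Curvature). *With probability at least $1-2e^{-d}$, for every $\mathbf X\in\mathcal C$ and every $\mathbf W\in\mathcal W$ balanced at $\mathbf X$,*
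$$pd^2\,\mathrm{err}(g(\mathbf X))\le3\rho\,\mathcal E(\mathbf W,\mathbf X)+\epsilon pd^2/4.$$

*Proof.* Let $\mathbf E(\mathbf X)$ have entries $(g(\mathbf X_{ij})-g(\mathbf M^\star_{ij}))^2\in[0,1]$. We bound its inner products with $\mathbf J-\mathbf W$ and with $\mathbf W$ separately.

For the first, let $\mathbf H=\boldsymbol\Delta\circ\boldsymbol\Delta-\omega^2\mathbf J$. Then $\gamma_2(\mathbf H)\le5R^2$ by Fact 1. By (5), balance, and Fact 2,
$$2\rho\,\mathcal E\ge\langle\mathbf W\circ\mathbf K,\mathbf H\rangle\ge p\langle\mathbf J-\mathbf W,\mathbf H\rangle-10R^2\theta pd^2 .$$
Since $\mathbf E_{ij}\le\boldsymbol\Delta_{ij}^2$ and $\omega^2+10R^2\theta=\epsilon/8$, we get
$$p\langle\mathbf J-\mathbf W,\mathbf E(\mathbf X)\rangle\le2\rho\,\mathcal E+\epsilon pd^2/8.\tag{8}$$

For the second, put $\zeta=\epsilon/40$. By Fact 2, each $\mathbf X\in\mathcal C$ is the mean of a random matrix of the form $2R\,\mathbf a\mathbf b^\top$ with $\mathbf a,\mathbf b\in\{\pm1\}^d$. By Hoeffding's inequality, some average of $O(R^2\zeta^{-2}\log d)$ such matrices is entrywise within $\zeta$ of $\mathbf X$. Clipping these averages to $[-\rho,\rho]$ gives an entrywise $\zeta$-net $\mathcal N$ of $\mathcal C$ with $\log|\mathcal N|=O(dR^2\zeta^{-2}\log d)$.

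Let $\Lambda=\log|\mathcal W|+\log|\mathcal N|+d$. Then $\Lambda=O(dR^4\epsilon^{-2}\log d)$, so $\Lambda\le\zeta^2pd^2$ by (2). Apply Lemma 5(b) of Appendix D with $\lambda=\zeta$ to every $\mathbf W\circ\mathbf E(\mathbf X')$ with $\mathbf W\in\mathcal W$ and $\mathbf X'\in\mathcal N$. With probability at least $1-e^{-d}$, all of them satisfy
$$p\langle\mathbf W,\mathbf E(\mathbf X')\rangle\le\sum_{\Omega_0}\mathbf W_{ij}\mathbf E_{ij}(\mathbf X')+2\zeta pd^2 .$$
Also $|\Omega_0|\le2pd^2$ with probability at least $1-e^{-d}$. Each $\mathbf E_{ij}$ is $1$-Lipschitz, so passing from $\mathbf X'$ to $\mathbf X$ costs at most $3\zeta pd^2$. By (4) and $\Omega_0\subseteq\Omega$,
$$p\langle\mathbf W,\mathbf E(\mathbf X)\rangle\le\mathcal E+\epsilon pd^2/8 .$$
Adding this to (8) proves the lemma. □

The critical rate enters only through the next lemma.

**Lemma 3** (Weighted Deviation). *With probability at least $1-2e^{-d}$, for every $\mathbf X\in\mathcal C$ and every $\mathbf W\in\mathcal W$ balanced at $\mathbf X$,*
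$$\sum_{\Omega}\mathbf W_{ij}\mathbf N_{ij}\boldsymbol\Delta_{ij}\le\frac12\mathcal E(\mathbf W,\mathbf X)+\frac{\epsilon pd^2}{24\rho}.$$
*If $\Omega=\Omega_0$, this holds with $p^\star$ replaced by $1/d$ in (2).*

*Proof.* Put
$$\Lambda=\log|\mathcal W|+3d,\qquad\lambda=\frac{\epsilon}{1728R\rho\,p^\star d},\qquad V=\sum_\Omega\mathbf W_{ij}\,v(\mathbf M^\star_{ij}).$$
Apply Lemma 5(a) to every matrix $\mathbf W\circ\mathbf a\mathbf b^\top$. With probability at least $1-e^{-d}$, for all $\mathbf W\in\mathcal W$, the restriction of $\mathbf W\circ\mathbf N$ to $\Omega$ has $\infty\to1$ norm at most $\lambda V+\Lambda/\lambda$. Since $\gamma_2(\boldsymbol\Delta)\le2R$, Fact 2 bounds the sum in the lemma by $4R(\lambda V+\Lambda/\lambda)$.

By (6), (3), (7), and $p^\star\le p$,
$$V\le\mathcal E+3p^\star d\big(\langle\mathbf W,\mathbf K\rangle+p^\star d^2\big)\le\mathcal E+9p^\star d\cdot pd^2.\tag{9}$$
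Hence $4R\lambda V\le\mathcal E/2+\epsilon pd^2/(48\rho)$. Moreover,
$$4R\Lambda/\lambda=O(R^6\rho\,\epsilon^{-3}p^\star d^2\log d),$$
which is at most $\epsilon pd^2/(48\rho)$ by (2).

If $\Omega=\Omega_0$, then $V\le|\Omega_0|\le2pd^2$ with probability at least $1-e^{-d}$. So (9) holds with $p^\star$ replaced by $1/d$, and the rest is unchanged. □

### 3.2 Error Bound for Semi-Random Matrix Completion

The algorithm starts from $\mathbf X_1=\mathbf 0$ and runs for $T=\lceil\rho^2d^4\rceil$ rounds. Round $t$ has three steps.

1. Compute $\mathbf W_t\in\mathcal W$ balanced at $\mathbf X_t$.
2. Let $\mathbf G_t$ equal $\mathbf W_t\circ(g(\mathbf X_t)-\mathbf Y)$ on $\Omega$, and zero elsewhere.
3. Let $\mathbf X_{t+1}\in\mathcal C$ be within Frobenius distance $1/(2\rho d^3)$ of the Euclidean projection of $\mathbf X_t-d^{-2}\mathbf G_t$ onto $\mathcal C$.

Step 3 is a semidefinite program. The output is $\mathbf F=\frac1T\sum_{t\le T}g(\mathbf X_t)$.

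**Theorem 2** (Semi-Random Error Bound). *Let $\mathbf M^\star\in\mathcal M(r,\rho)$ and assume (2). The algorithm runs in time $\mathrm{poly}(d)$. Against every adaptive adversary, $\mathrm{err}(\mathbf F)\le\epsilon$ with probability at least $1-4e^{-d}$. Under uniform sampling, the same holds with $p^\star$ replaced by $1/d$ in (2).*

*Proof.* By (2), $r$, $\rho$, and $1/\epsilon$ are at most $d$, which gives the running time.

The set $\mathcal C$ contains $\mathbf M^\star$ and has diameter at most $2\rho d$. Also $\|\mathbf G_t\|_{\mathrm F}\le d$. Therefore $\boldsymbol\Delta_t=\mathbf X_t-\mathbf M^\star$ satisfies
$$\|\boldsymbol\Delta_{t+1}\|_{\mathrm F}^2\le\|\boldsymbol\Delta_t\|_{\mathrm F}^2-2d^{-2}\langle\mathbf G_t,\boldsymbol\Delta_t\rangle+3d^{-2}.$$
Summing over $t$ and using $\|\boldsymbol\Delta_1\|_{\mathrm F}\le\rho d$ gives $\frac1T\sum_t\langle\mathbf G_t,\boldsymbol\Delta_t\rangle\le2$.

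Write $\mathcal E_t=\mathcal E(\mathbf W_t,\mathbf X_t)$. By Lemma 3,
$$\langle\mathbf G_t,\boldsymbol\Delta_t\rangle=\mathcal E_t-\sum_\Omega(\mathbf W_t\circ\mathbf N\circ\boldsymbol\Delta_t)_{ij}\ge\frac{\mathcal E_t}2-\frac{\epsilon pd^2}{24\rho}.$$
So the average of the $\mathcal E_t$ is at most $4+\epsilon pd^2/(12\rho)$. Lemma 2 and convexity of the error now give
$$pd^2\,\mathrm{err}(\mathbf F)\le12\rho+\epsilon pd^2/2\le\epsilon pd^2 .$$
Apart from Lemma 3, the argument used only $p^\star\ge1/d$. This proves the last claim. □

Without a time limit, the critical rate plays no role. The following is proved in Appendix C.1.

**Proposition 1.** *For every link, exhaustive least squares achieves error $O(r\log d/(pd))$ on $\mathcal M(r,\rho)$ against adaptive adversaries.*

### 3.3 A Matching Lower Bound

Fix a nonconstant predicate $\mathsf P$ of arity $k$, and a vector $z^\circ\in\{\pm1\}^{4k}$ with $2k$ coordinates of each sign. For a uniformly random injection $\iota:[k]\to[4k]$, define
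$$\pi(z)=\Pr_\iota\big[\mathsf P(z_\iota)\ne\mathsf P(z^\circ_\iota)\big],\qquad Z=\{z:\pi(z)=0\}.$$
The set $Z$ is simple, however complicated the predicate is.

**Lemma 4** (Embedding). *The set $Z$ is $\{z^\circ\}$ or $\{z^\circ,-z^\circ\}$. Every $z\notin Z$ has $\pi(z)\ge2^{-5k}$.*

*Proof.* Clearly $z^\circ\in Z$. Fix any $z$. There are sets $A_{+1}$ and $A_{-1}$ of $k$ coordinates each, such that on $A_y$ the vector $z^\circ$ equals $y$ and the vector $z$ equals a constant $\varphi(y)$.

Consider an event that sends each position of $[k]$ into a prescribed one of these two sets, except that one position may be sent to a prescribed coordinate outside them. Since $k(k-1)\cdots(k-u+1)\ge(k/e)^u$ for $u\le k$, such an event has probability at least $(4e)^{-k}/k\ge2^{-5k}$.

For $y\in\{\pm1\}^k$, sending each $l$ into $A_{y_l}$ gives $z^\circ_\iota=y$ and $z_\iota=\varphi(y)$, with $\varphi$ applied coordinatewise. So either $\pi(z)\ge2^{-5k}$, or $\mathsf P(\varphi(y))=\mathsf P(y)$ for all $y$. Assume the latter. Since $\mathsf P$ is nonconstant, so is $\varphi$. Thus $\varphi(y)=\varsigma y$ for a sign $\varsigma$.

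If $z=\varsigma z^\circ$, then $\pi(z)=0$. Otherwise some coordinate $u$ has $z_u=-\varsigma z^\circ_u$, and it lies outside $A_{+1}\cup A_{-1}$. Choose $y,y'$ that differ in a single position $l$ and have $\mathsf P(y)\ne\mathsf P(y')$. Name them so that $y_l=z^\circ_u$. Send $l$ to $u$, and every other $l'$ into $A_{y_{l'}}$. Then $z^\circ_\iota=y$ and $z_\iota=\varsigma y'$, so $\mathsf P(z_\iota)=\mathsf P(y')\ne\mathsf P(z^\circ_\iota)$. Hence $\pi(z)\ge2^{-5k}$. □

The reduction itself is unconditional.

**Theorem 3** (Reduction). *Let $n,d\to\infty$ with $n\le d$, $k\le\log n$, and $2^{4k}=o(d)$. Suppose that an interval $I\subseteq[-\rho,\rho]$, a point $x^\circ\in[-\rho,\rho]$, and a polynomial $m$ of degree at most $t$ on $\{\pm1\}^{4k}$ satisfy:*

1. *$m=x^\circ$ on $Z$, and $m$ takes values in $I$ outside $Z$;*
2. *$|g(x)-g(x^\circ)|\ge1/8$ for all $x\in I$;*
3. *$p\le1/4$, $c(I)\le1/4$, and $pd\,(c(I)+p)\le2^{-5k-12}\,v(I)$.*

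*Suppose that a polynomial-time algorithm achieves error $2^{-4k-17}$ on $\mathcal M((n+1)^t,\rho)$ at rate $p$ against oblivious adversaries. Then, for large $d$, $(\mathsf P,n,d)$ has a distinguisher of size $\mathrm{poly}(d)$.*

*Proof.* Write $c=c(I)$ and $L=2^{-4k}d$. Put $h=p/(2(c+p))$, so that $p\le h\le1/2$. Choose $y_0\in g(I)$ with $y_0(1-y_0)=v(I)$.

**The ideal instance.** Draw independent uniform seeds $s^1,\dots,s^d\in\{\pm1\}^n$ and independent uniform $4k$-tuples $E_1,\dots,E_d$ of distinct indices. Set
$$z_{ij}=s^i_{E_j},\qquad\mathbf M^\star_{ij}=m(z_{ij}),\qquad\mathbf P_{ij}=\pi(z_{ij})\,h+(1-\pi(z_{ij}))\,p.$$
Each column of $\mathbf M^\star$ is a polynomial of degree at most $t$ in the row's seed, so the rank is at most $(n+1)^t$. Also $\mathbf P_{ij}\ge p$. This is therefore a valid oblivious instance.

**The distinguisher.** Given $(S_j,o_j)_{j\le d}$, choose a uniform row $i$. For each $j$, draw a uniform injection $\iota_j$. Extend $S_j$ uniformly to a $4k$-tuple $E_j$ with $E_j\circ\iota_j=S_j$. Then $E_j$ and $\iota_j$ are independent and uniform. Call column $j$ *heavy* if $o_j\ne\mathsf P(z^\circ_{\iota_j})$.

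Generate every row other than $i$ as in the ideal instance, from fresh seeds. Generate row $i$ as follows.

- If $j$ is heavy, reveal $(i,j)$ with probability $h$, with a $\mathrm{Bernoulli}(y_0)$ bit.
- Otherwise reveal it with probability $p$, with a $\mathrm{Bernoulli}(g(x^\circ))$ bit.

Run the algorithm to obtain $\mathbf F$. Let $U$ be the set of columns $j$ such that $(i,j)$ is unrevealed and $|\mathbf F_{ij}-g(x^\circ)|<1/16$. Accept if $|U|\ge L/4$ and at most a quarter of $U$ is heavy.

The predicate and the $O(2^{4k})$ coin biases can be hard-wired, the latter to precision $d^{-3}$. The circuit then has size $\mathrm{poly}(d)$, and the rounding changes probabilities by $o(1)$.

**The null case.** Here the heavy indicators are fair bits, independent of each other and of all tuples. Condition on $i$ and on the algorithm's input and coins. This fixes $U$. The unrevealed columns are still independently heavy, each with probability $(1-h)/(2-h-p)\ge1/3$. By Hoeffding's inequality, we accept with probability $e^{-\Omega(L)}=o(1)$.

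**The planted case is close to the ideal instance.** Let $s^i$ be the generator's seed. Condition on $i$, all seeds, and all $E_j$, but not on the $\iota_j$. The columns are then independently heavy with probabilities $\pi(z_{ij})$. So the entries of row $i$ are independent, and $(i,j)$ is revealed with probability exactly $P=\mathbf P_{ij}$.

Let $\tilde y$ be the mean of its bit given that it is revealed, and let $y=g(\mathbf M^\star_{ij})$ be the ideal mean. If $z_{ij}\in Z$, then $\tilde y=y$. Otherwise, using Lemma 4,
$$|\tilde y-y_0|\le p/P,\qquad|y-y_0|\le c,\qquad2^{-5k}h\le P\le h.$$

Let $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. For any $y'$, the Bernoulli laws with means $y'$ and $y_0$ have $H^2\le(y'-y_0)^2/v(I)$. By the triangle inequality, the simulated and ideal laws of the entry satisfy
$$H^2\le\frac{2}{v(I)}\Big(Pc^2+\frac{p^2}P\Big)\le\frac{2^{5k+3}\,p(c+p)}{v(I)}\le\frac{2^{-9}}d .$$
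The quantity $H^2$ is subadditive over independent entries, and total variation is at most $H$. So the joint law of $i$, the seeds, the tuples $E_j$, and the algorithm's input is within total variation $1/20$ of its ideal counterpart. In the ideal experiment, $i$ is independent of everything else.

**The planted case is accepted.** Consider two events:

- (A) At least $L/2$ columns $j$ have $z_{ij}=z^\circ$ and $(i,j)$ unrevealed.
- (B) At most $L/16$ columns $j$ have $|\mathbf F_{ij}-g(\mathbf M^\star_{ij})|\ge1/16$.

We first bound their probabilities in the ideal experiment. With probability $1-o(1)$, the seed $s^i$ has $n/2\pm n^{2/3}$ positive coordinates. Since $k\le\log n$, each column then counts toward (A) independently with probability at least $(3/4-o(1))2^{-4k}$. So (A) has probability $1-o(1)$.

If the algorithm succeeds, then all but a $1/32$ fraction of the rows have total squared error at most $2^{-4k-12}d$. For such a row, (B) holds. Hence in the planted case both events hold with probability at least
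$$\tfrac23-\tfrac1{32}-\tfrac1{20}-o(1)>\tfrac12 .$$

On these events $|U|\ge7L/16$. A heavy column has $z_{ij}\notin Z$. By hypothesis 2, every heavy column in $U$ is therefore counted in (B). At most a seventh of $U$ is heavy, and we accept. □

It remains to find the polynomial $m$ for a general link.

**Theorem 4** (Semi-Random Lower Bound). *Under Assumption 2, for every $\delta>0$ there is a constant $A$ with the following property. Let $g$, $\rho$, and $\omega\in(0,1]$ depend on $d$, with*
$$g(\rho)-g(-\rho)\ge\tfrac12,\qquad\rho/\omega\le(\log d)^{O(1)},\qquad p^\star_\omega>1/d .$$
*Put $\Gamma=(2\rho/\omega)^A$. Then no polynomial-time algorithm achieves error $1/\Gamma$ on $\mathcal M(d^\delta,\rho)$ at rate $p=p^\star_\omega/\Gamma$ against oblivious adversaries.*

*Proof.* Let $A'\ge\max(1,1/\alpha)$ be a large constant. Put
$$k=\lceil A'\log_2(2\rho/\omega)\rceil,\qquad n=\lceil d^{1/(\alpha k)}\rceil,\qquad A=10A'+17 .$$
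Then $\Gamma\ge2^{5k+17}$. Since $k=O(\log\log d)$, the size conditions of Theorem 3 hold. The predicate $\mathsf P_k$ is secure, so it is nonconstant.

Since $p^\star_\omega>1/d$, compactness gives an interval $I$ of length $\omega$ for which (1) is an equality at $p^\star_\omega$. Thus $pd(c(I)+p)\le v(I)/\Gamma$. Also $c(I)\le\omega/4\le1/4$. This gives hypothesis 3. Because $g(\rho)-g(-\rho)-c(I)\ge1/4$, one of the points $x^\circ=\pm\rho$ satisfies hypothesis 2.

Put $\zeta=\omega/(16\rho)$. By Fact 4, some polynomial $\chi_0$ of degree
$$t=O\big(\sqrt{k\log(1/\zeta)}\big)=O(k/\sqrt{A'})$$
is pointwise within $\zeta$ of the indicator of $z^\circ$. Take $\chi_0(z)$ if $Z=\{z^\circ\}$, and $\chi_0(z)+\chi_0(-z)$ otherwise. This polynomial is constant on $Z$, with value at least $1/2$, and has magnitude at most $2\zeta$ elsewhere. Dividing by its value on $Z$ gives $\chi$ with $\chi=1$ on $Z$ and $|\chi|\le\omega/(4\rho)$ outside $Z$. If $x_I$ is the midpoint of $I$, then $m=x_I+(x^\circ-x_I)\chi$ satisfies hypothesis 1.

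Finally, $(n+1)^t\le d^{2t/(\alpha k)}\le d^\delta$ when $A'$ and $d$ are large. Theorem 3 turns the algorithm into a distinguisher that reads $d\le n^{\alpha k}$ outputs and has size $\mathrm{poly}(d)=n^{O(k)}$. This contradicts Assumption 2. □

**Remark 1.** *The hardness does not come from coherent matrices. Put $r=(n+1)^t$ in the ideal instance. The columns are evaluations of polynomials of degree at most $t$ at independent uniform seeds. The rows are evaluations of functions in $\mathrm{span}\{E\mapsto m(s_E):s\in\{\pm1\}^n\}$ at independent uniform tuples. Each of these spaces has dimension at most $r$ and is invariant under a transitive group, so an orthonormal basis has a constant sum of squares. If $r\log r=o(d)$, the matrix Chernoff bound (Tropp, 2012) shows that all leverage scores of $\mathbf M^\star$ are at most $2r/d$ with probability $1-o(1)$.*

## 4 APPLICATIONS TO LOG-CONCAVE NOISE AND BIT FLIPS

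We now evaluate the critical rate for two standard families of links. The proofs are in Appendices C.2 and C.3.

**Corollary 1** (Log-Concave Noise). *Let $g$ be the distribution function of a log-concave density whose value at the median is at least $\kappa\in(0,1]$, and assume Condition 1. Then error $\epsilon$ is achievable on $\mathcal M(r,\rho)$ in polynomial time, against adaptive adversaries, once*
$$p\ge C'\,\frac{r^3\rho^8\log d}{\kappa\,\epsilon^{9/2}\,d}$$
*for an absolute constant $C'$.*

The logistic link has $\kappa=1/4$. The probit link on $[-\rho_0,\rho_0]$, with $\rho_0\ge1$, has steepness $O(\rho_0)$. After rescaling it has $\rho=O(\rho_0^2)$ and $1/\kappa=O(\rho_0)$.

**Corollary 2** (Random Bit Flips). *Let $g=\eta+(1-2\eta)\sigma$, where $\eta\le1/4$ and $\eta d\to\infty$.*

1. *Error $\epsilon$ is achievable on $\mathcal M(r,\rho)$ in polynomial time, against adaptive adversaries, once $p\ge C'r^3\rho^8\epsilon^{-9/2}\log d\cdot\sqrt{\eta/d}$.*
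2. *Under Assumption 1, for every $\delta\in(0,1)$ there are constants $\epsilon,c_1,C_1>0$ such that no polynomial-time algorithm achieves error $\epsilon$ on $\mathcal M(d^\delta,C_1\log d)$ at rate $p=c_1\sqrt{\eta/d}$, even against oblivious adversaries.*

**Remark 2.** *For the class and the constant error in part 2, our results give the following bounds on the expected number $pd^2$ of random entries. The flip rate is any constant in $(0,1/4]$.*

| Bit flips | Adversary | Running time | Random entries |
|---|---|---|---|
| no | yes | polynomial | $\widetilde O(d^{1+3\delta})$ |
| yes | no | polynomial | $\widetilde O(d^{1+3\delta})$ |
| yes | yes | unbounded | $\widetilde O(d^{1+\delta})$ |
| yes | yes | polynomial | $\Omega(d^{3/2})$ and $\widetilde O(d^{3/2+3\delta})$ |

*Flip rates $\eta=d^{-\beta}$ with $0<\beta<1$ give every exponent between $1$ and $3/2$.*

**Remark 3.** *Our bounds determine the dependence on $d$ and on the link, but not the optimal powers of $r$, $\rho$, and $\epsilon$. For nearly quadratic losses, Gao et al. (2026) obtain a better dependence on $\epsilon$, and a statement about all local minima of a fixed objective. We do not know whether Theorem 2 can be achieved in nearly linear time, or whether $\epsilon$ in part 2 of Corollary 2 can be made independent of $\delta$.*

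## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*.

Applebaum, B. and Lovett, S. (2016). Algebraic attacks against random local functions and their countermeasures. *STOC*.

Applebaum, B. and Raykov, P. (2016). Fast pseudorandom functions based on expander graphs. *TCC*.

Brennan, M. and Bresler, G. (2019). Average-case lower bounds for learning sparse mixtures, robust estimation and semirandom adversaries. arXiv:1908.06130.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference*.

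Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*.

Ganti, R., Balzano, L., and Willett, R. (2015). Matrix completion under monotonic single index models. *NeurIPS*.

Gao, X., Chen, B., and Cheng, Y. (2026). Semi-random noisy and one-bit matrix completion via nonconvex optimization. *AISTATS*.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. (2024). Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*.

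Larsen, K. G., Pabbaraju, C., and Shetty, A. (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.

Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association*.

Linial, N., Mendelson, S., Schechtman, G., and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica*.

Moitra, A., Perry, W., and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Wang, J., Wong, R. K. W., Mao, X., and Chan, K. C. G. (2021). Matrix completion with model-free weighting. *ICML*.

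# Supplementary Materials

## A Prior Results

**Fact 1** (see Linial et al., 2007). *The function $\gamma_2$ is a norm and can be computed by semidefinite programming. It satisfies*
$$\gamma_2(\mathbf A)\le\sqrt{\mathrm{rank}(\mathbf A)}\,\|\mathbf A\|_{\max},\qquad\gamma_2(\mathbf A\circ\mathbf B)\le\gamma_2(\mathbf A)\gamma_2(\mathbf B).$$

The second inequality follows by tensoring the rows of the two factorizations.

**Fact 2** (Grothendieck's inequality). *We have $|\langle\mathbf A,\mathbf B\rangle|\le2\gamma_2(\mathbf A)\|\mathbf B\|_{\infty\to1}$. Equivalently, if $\gamma_2(\mathbf A)\le R$, then $\mathbf A$ is a convex combination of matrices $2R\,\mathbf a\mathbf b^\top$ with $\mathbf a,\mathbf b\in\{\pm1\}^d$.*

**Fact 3** (Alon and Naor, 2006). *For an absolute constant $\kappa_0\in(0,1)$, a deterministic polynomial-time algorithm finds $\mathbf a,\mathbf b\in\{\pm1\}^d$ with $\mathbf a^\top\mathbf B\mathbf b\ge\kappa_0\|\mathbf B\|_{\infty\to1}$.*

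**Fact 4** (Buhrman et al., 1999). *For $\zeta\in(0,1/3]$, the AND function on $u$ bits is approximated pointwise within $\zeta$ by a real polynomial of degree $O(\sqrt{u\log(1/\zeta)})$. The same therefore holds for the indicator of any point of $\{\pm1\}^u$.*

## B Construction of the Weight Matrix

*Proof of Lemma 1.* We maintain a matrix $\mathbf Q$, initially $(\log p)\mathbf J$. Write
$$\mathbf W=\sigma(\mathbf Q),\qquad\mathbf B=\mathbf W\circ\mathbf K-p(\mathbf J-\mathbf W),\qquad\mu=\kappa_0\theta/5 .$$
In each step, apply Fact 3 to $\mathbf B$ and put $\beta=\mathbf a^\top\mathbf B\mathbf b$. If $\beta\le\kappa_0\theta pd^2$, then $\mathbf W$ is balanced and we stop. Otherwise we replace $\mathbf Q$ by $\mathbf Q-\mu\,\mathbf a\mathbf b^\top$.

To count the steps, consider the nonnegative potential
$$\Psi(\mathbf Q)=\sum_{i,j}\Big[\mathbf K_{ij}\log(1+e^{\mathbf Q_{ij}})+p\log(1+e^{-\mathbf Q_{ij}})\Big].$$
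Since $\mathbf K_{ij}\le1$ and $p\ge1/d$, its initial value is at most $pd^2(1+\log(1+d))$. Its gradient is $\mathbf B$. Its Hessian is diagonal, with entries at most $\mathbf K_{ij}\sigma(\mathbf Q_{ij})+p$.

Along one step, each $\sigma(\mathbf Q_{ij})$ grows by a factor of at most $e^\mu\le2$. The second derivative in the direction $\mathbf a\mathbf b^\top$ therefore stays below
$$2\langle\mathbf W,\mathbf K\rangle+pd^2\le2\|\mathbf B\|_{\infty\to1}+3pd^2\le\frac{5\beta}{\kappa_0\theta}=\frac\beta\mu .$$
So the step lowers $\Psi$ by at least $\mu\beta/2\ge(\kappa_0\theta)^2pd^2/10$. The number of steps is at most
$$\tau=\big\lceil10(1+\log(1+d))/(\kappa_0\theta)^2\big\rceil .$$

Let $\mathcal W$ consist of all matrices $\sigma\big((\log p)\mathbf J-\mu\sum_u\mathbf a_u\mathbf b_u^\top\big)$ with at most $\tau$ terms in the sum. This set contains the output, and $|\mathcal W|\le(4^d+1)^\tau$. □

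## C Omitted Proofs

### C.1 Proof of Proposition 1

Round the factors of a balanced singular value decomposition to a grid of width $d^{-O(1)}$, and clip their product to $[-\rho,\rho]$. This gives an entrywise $1/d$-net $\mathcal N$ of $\mathcal M(r,\rho)$ with $\log|\mathcal N|=O(rd\log d)$. Let $\widehat{\mathbf X}$ minimize $\sum_\Omega(\mathbf Y_{ij}-g(\mathbf X_{ij}))^2$ over $\mathcal N$, and output $g(\widehat{\mathbf X})$.

Put $\Lambda=\log(3|\mathcal N|)+d$. For $\mathbf X\in\mathcal N$, let $\mathbf D=g(\mathbf X)-g(\mathbf M^\star)$. Apply Lemma 5(a) to $\pm\mathbf D$ with $\lambda=1$, and Lemma 5(b) to $\mathbf D\circ\mathbf D$ with $\lambda=1/2$. With probability at least $1-e^{-d}$, every $\mathbf X\in\mathcal N$ satisfies
$$\Big|\sum_\Omega\mathbf N_{ij}\mathbf D_{ij}\Big|\le\frac14\sum_\Omega\mathbf D_{ij}^2+\Lambda,\qquad p\|\mathbf D\|_{\mathrm F}^2\le2\sum_{\Omega_0}\mathbf D_{ij}^2+4\Lambda .$$

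Up to a constant, the objective is $\sum_\Omega(\mathbf D_{ij}^2-2\mathbf N_{ij}\mathbf D_{ij})$. Some net point has $\|\mathbf D\|_{\mathrm F}\le1$. Comparing with this point and using the first inequality gives $\sum_\Omega\widehat{\mathbf D}_{ij}^2\le3+8\Lambda$. The second inequality then gives $pd^2\,\mathrm{err}(g(\widehat{\mathbf X}))\le6+20\Lambda$. □

### C.2 Proof of Corollary 1

For a log-concave density, both $g$ and $1-g$ are log-concave. So $g'/g$ is nonincreasing and $g'/(1-g)$ is nondecreasing. Both are at least $2\kappa$ at the median. Using the first to the left of the median and the second to the right gives $g'\ge2\kappa v$ on $[-\rho,\rho]$.

On an interval $I$ of length $\omega\le1$, the function $v$ varies by a factor of at most $e$. Hence $c(I)\ge2\kappa\omega\,v(I)/e$, and so $p^\star_\omega\le2/(\kappa\omega d)$. Now apply Theorem 2 with $\omega=\sqrt\epsilon/4$. □

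### C.3 Proof of Corollary 2

We have $g'=(1-2\eta)\sigma'$ and $v=\eta(1-\eta)+(1-2\eta)^2\sigma'$. Since $g$ is closer to $1/2$ than $\sigma$ is, $v\ge\sigma(1-\sigma)\ge g'$. So Condition 1 holds.

**Part 1.** We have $v\le\eta+g'$, and $g'$ varies by a factor of at most $e$ on an interval $I$ of length $\omega$. Thus $v(I)\le\eta+3c(I)/\omega$. Once $\eta d\ge1$, this gives
$$p^\star_\omega\le\max\Big\{\frac3{\omega d},\ \sqrt{\frac\eta d}\Big\}\le\frac3\omega\sqrt{\frac\eta d}.$$
Now apply Theorem 2.

**Part 2.** Take the predicate from Assumption 1 with $a=3/\delta$, and let $k$ be its arity. Put
$$n=\lceil d^{\delta/3}\rceil,\qquad C_1=4k,\qquad c_1=2^{-3k-7},\qquad\epsilon=2^{-4k-17}.$$
We apply Theorem 3 with $I=[\log d,\,4k\log d]$ and $x^\circ=0$.

Let $w(z)=\langle z,z^\circ\rangle/(4k)$. Define
$$m(z)=4k\log d\cdot\begin{cases}(1-w(z))/2,&Z=\{z^\circ\},\\ 1-w(z)^2,&Z=\{z^\circ,-z^\circ\}.\end{cases}$$
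The last factor vanishes on $Z$ and lies in $[1/(4k),1]$ elsewhere. So hypothesis 1 holds with $t=2$, and $(n+1)^2\le d^\delta$ for large $d$.

On $I$ we have $\sigma\ge1-1/d$. Hence $g(x)-g(0)\ge\frac12(\frac12-\frac1d)\ge\frac18$, which is hypothesis 2.

For large $d$ we also have $c(I)\le1/d\le p\le1/4$ and $v(I)\ge\eta/2$. Therefore
$$pd\,(c(I)+p)\le2c_1^2\eta\le2^{-5k-12}v(I),$$
which is hypothesis 3.

Theorem 3 turns the algorithm into a distinguisher of size $\mathrm{poly}(n)$ that reads $d\le n^a$ outputs. This contradicts Assumption 1. □

## D Concentration Bounds

**Lemma 5.** *Fix a matrix $\mathbf A$ with $\|\mathbf A\|_{\max}\le1$, and numbers $\lambda\in(0,1]$ and $\Lambda>0$. Against any adaptive adversary, each of the following holds with probability at least $1-e^{-\Lambda}$:*

*(a)* $\ \sum_\Omega\mathbf A_{ij}\mathbf N_{ij}\le\lambda\sum_\Omega\mathbf A_{ij}^2\,v(\mathbf M^\star_{ij})+\Lambda/\lambda$;

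*(b)* $\ p\sum_{i,j}\mathbf A_{ij}-\sum_{\Omega_0}\mathbf A_{ij}\le\lambda p\|\mathbf A\|_{\mathrm F}^2+\Lambda/\lambda$.

*Proof.* If $\xi$ is centered and $|\xi|\le1$, then $\mathbb E e^{\lambda\xi}\le\exp(\lambda^2\mathbb E\xi^2)$, because $e^x\le1+x+x^2$ on $[-1,1]$.

For (a), reveal the bits of $\Omega_0$ one at a time, followed by the adversary's entries in the order chosen. Given the past and the choice of the next entry $(i,j)$, the variable $\mathbf N_{ij}$ is centered with variance $v(\mathbf M^\star_{ij})$. The running product of the factors
$$\exp\big(\lambda\mathbf A_{ij}\mathbf N_{ij}-\lambda^2\mathbf A_{ij}^2v(\mathbf M^\star_{ij})\big)$$
is therefore a nonnegative supermartingale. It stops after at most $d^2$ steps, so its final value has mean at most one. Markov's inequality gives (a).

For (b), apply the same argument to the independent centered variables $\mathbf A_{ij}\big(p-\mathbb 1[(i,j)\in\Omega_0]\big)$, whose variances are at most $p\mathbf A_{ij}^2$. □
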